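# The Limits of Linear Programming for Bounded Multicovering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multicovering problem $ILP(k,b)$, a cheapest 0–1 vector is sought subject to $m$ covering inequalities, each with at most $k$ variables and a right-hand side of at least $b$. Let $r=k-b+1$. Peleg, Schechtman, and Wool obtained the ratio $r(1-(c/m)^{1/r})$ for unit costs by rounding the fractional relaxation. This paper determines how much more can be gained from other linear programs. A program may depend arbitrarily on the inequalities, but it must serve all nonnegative cost vectors.

For fixed $k$ and $b$ with $r\ge3$, the best worst-case integrality gap of polynomial-size programs is shown to be $r-2^{-\Theta(\sqrt{\log m})}$. One round of lift-and-project attains this order, and no program of size below $2^{2^{\sqrt{\log m}}}$ improves on it. The lower bound needs no complexity assumption. It rests on a construction of exactly consistent local distributions whose error is exponentially small in the girth.

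**Key Words.** Multicovering, Hypergraph vertex cover, Extended formulations, Integrality gaps, Lift-and-project.

## 1. Introduction

**1.1. The Problem.** An instance of $ILP(k,b)$ is a feasible system

$$Ax\ge \mathbf b,\qquad x\in\{0,1\}^n,$$

where $A$ is an $m\times n$ 0–1 matrix with at most $k$ ones in a row, and the entries of $\mathbf b$ are integers no smaller than $b\ge1$. Given costs $w\ge0$, we wish to minimize $w\cdot x$. The case $b=1$ is Vertex Cover in hypergraphs with edges of size at most $k$. Throughout, $r=k-b+1$.

Threshold rounding of the fractional relaxation gives the ratio $r$. Peleg, Schechtman, and Wool [PSW] lowered this to $r(1-(c/m)^{1/r})$, for unit costs and rows with at least $b+2$ variables. They contrasted their bound with the ratio $2-\Omega(\log\log m/\log m)$ of Bar-Yehuda and Even [BE] for graphs. They also remarked that the half-integrality on which the graph algorithms rely fails already for $ILP(3,1)$.

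The ratio of [BE] is certified by a small linear program, namely the fractional relaxation with the odd-cycle inequalities, which have a compact formulation [Y]. This leads to the question studied here. When $r\ge3$, how far below $r$ can *any* small linear program go? In particular, can it save an inverse polylogarithmic amount, as it can for graphs?

**1.2. Related Work.** Other roundings of the fractional relaxation for $b=1$ are due to Krivelevich [Kri] and to Saket and Sviridenko [SS]. For fixed $k$ their worst-case savings, like that of [PSW], are polynomially small. Using semidefinite programming, Halperin [H] achieved $k-\Omega(\log\log n/\log n)$.

For constant $\varepsilon>0$ and $b=1$, the ratio $k-\varepsilon$ is hard under the Unique Games Conjecture [KR]. Karthik and Minzer [KM] recently proved it NP-hard for $k\ge4$.

Unconditional bounds for large families of linear programs were initiated by Arora, Bollobás, Lovász, and Tourlakis [ABLT]. Charikar, Makarychev, and Makarychev [CMM] showed that a gap of $2-\varepsilon$ for graphs survives $n^{\delta(\varepsilon)}$ levels of the Sherali–Adams hierarchy.

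The closest earlier result is that of Bazzi, Fiorini, Pokutta, and Svensson [BFPS], which builds on [CLRS]. They proved that, for every fixed $k$, linear programs of size $n^{o(\log n/\log\log n)}$ have gap $k-o(1)$ on $k$-uniform hypergraphs. Kothari, Meka, and Raghavendra [KMR] gave a general method for turning Sherali–Adams gaps into weakly exponential size bounds. The preprint [Exp] improves the size bound of [BFPS] for graphs, at a smaller constant factor. These results locate the leading constant of the gap, or bound it from below. They do not determine the order of the saving.

**1.3. New Results.** We use the model of [BFPS], recalled in Section 2.1, in which one program serves all cost vectors of a given system. Fix $k$ and $b$ with $r\ge3$.

Our main result (Theorem 5.1) is that, for some $c=c(r)>0$ and all $2^{-c\sqrt{\log m}}\le\varepsilon\le\frac12$, a gap of $r-\varepsilon$ requires in the worst case a program of size

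$$2^{\,m^{c/\log(1/\varepsilon)}}.$$

In the other direction (Theorem 6.1), a program of quadratic size can be rounded deterministically with ratio $r-2^{-O(\sqrt{\log m})}$. The best gap of polynomial-size programs is therefore

$$r-2^{-\Theta(\sqrt{\log m})}.$$

Thus linear programming can raise the saving of [PSW] from $m^{-1/r}$ to $m^{-o(1)}$. For $r\ge3$ it cannot reach the inverse polylogarithmic savings of [BE] or of the semidefinite algorithm of [H].

The main new ingredient is Theorem 4.1, which constructs the local distributions. To pass from these to arbitrary programs we follow the approach of [KMR], and prove the variant that we need in Section 2.2.

## 2. Preliminaries

**2.1. Definitions and Notation.** Logarithms are binary unless a base is shown. We assume that every variable occurs in some inequality, so $n\le km$. The optimal integral cost is denoted by $\mathrm{opt}(w)$.

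A *linear relaxation* of an instance consists of:

- a polyhedron $Q$ in any dimension, given by linear inequalities;
- a point $q^x\in Q$ for each feasible 0–1 vector $x$;
- an affine function $F_w$ for each cost vector $w\ge0$, with $F_w(q^x)=w\cdot x$ for all feasible $x$.

Its *size* is the number of inequalities defining $Q$. It has *gap at most $R$* if $\mathrm{opt}(w)\le R\cdot\inf_QF_w$ for every $w$. No bound is placed on the time needed to construct it. For this reason the costs must be allowed to vary, since a single inequality could state the optimum for one cost vector. Our lower bound uses only 0–1 costs. When $b=1$, these describe the unit-cost subinstances induced by sets of variables.

A *clause* of the inequality $\sum_{j\in S}x_j\ge b_i$ is a subset of $S$ of size $|S|-b_i+1\le r$. A 0–1 vector is feasible if and only if its support meets every clause [PSW, Proposition 3.1]. We call such a support a *cover*.

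For $f:\{0,1\}^I\to\mathbb R$ we write $\hat f(S)=\mathbb E_z[f(z)(-1)^{\sum_{i\in S}z_i}]$. We use two standard inequalities.

- *Janson's inequality* [JLR, Theorem 2.14]. Choose elements independently at random, and consider a family of sets. Let $\mu$ be the expected number of sets that are chosen entirely. Let $\bar\Delta$ be the expected number of ordered intersecting pairs of such sets, equal pairs included. Then the probability that no set is chosen entirely is at most $\exp(-\mu^2/2\bar\Delta)$.
- *Hypercontractivity* [O, Chapter 9]. If $f$ is the indicator of a subset of $\{0,1\}^I$ of density $\alpha$, and $0<\eta\le1$, then $\sum_S\eta^{|S|}\hat f(S)^2\le\alpha^{2/(1+\eta)}\le\alpha^{2-2\eta}$.

**2.2. Technical Lemmas.** The first lemma controls an inclusion–exclusion over overlapping intervals, as in the cluster method of [GJ].

**LEMMA 2.1.** *Let $\ell\ge2$ and $j\ge0$. Let $\omega_j$ be the sum of $(-1)^{|Z|}$ over all $Z\subseteq\{0,\dots,j\}$ that contain $0$ and $j$ and whose successive elements differ by less than $\ell$. Then $|\omega_j|\le1$.*

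**PROOF.** Listing the successive differences gives

$$\sum_j\omega_jX^j=\frac{-1}{1+X+\dots+X^{\ell-1}}=\frac{X-1}{1-X^\ell}.\qquad\square$$

The second lemma is a lifting statement of the kind proved in [GLM+] and [KMR]. The alphabet in [KMR] grows with the number of coordinates, which would cost us the exponent $\frac12$ in the final bound. We therefore include a proof for an alphabet that does not. It combines the blockwise density of those papers with the use of hypercontractivity for XOR functions, as in [GRT].

Fix an integer $t\ge1$. Let $s$ be the least integer with $2^{s/2}\ge384(t+1)$, and let $\Sigma=\mathbb F_2^s\times\mathbb F_2$. Thus $|\Sigma|=O(t^2)$. For $x=(x',x'')$ and $y=(y',y'')$ in $\Sigma$, put

$$x*y=\langle x',y'\rangle+x''+y''\in\mathbb F_2,$$

and extend $*$ coordinatewise to $\Sigma^I$. Call $\psi:\{0,1\}^I\to\mathbb R$ *$\tau$-positive* if $|\hat\psi(S)|\le1$ for all $S$, and $\mathbb E[\psi f]\ge0$ for every nonnegative $f$ that depends on at most $\tau$ coordinates.

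**LEMMA 2.2.** *Let $I$ be any finite set and let $\psi$ be $t$-positive. If $X,Y\subseteq\Sigma^I$ have densities $\alpha,\gamma$, then*

$$\Phi(X,Y):=\mathbb E_{x,y}[1_X(x)1_Y(y)\psi(x*y)]\ge-2^{-t}\sqrt{\alpha\gamma}.$$

**PROOF.** Keeping $\Sigma$ fixed, we prove the bound $-2^{-\tau}\sqrt{\alpha\gamma}$ for $\tau$-positive $\psi$, for $\tau=0,\dots,t$. The induction is first on $\tau$ and then on $|X|+|Y|$. We may assume $\alpha\gamma>0$.

For $S\subseteq I$ and $\xi\in\Sigma^S$, let $\alpha_\xi$ be the density of $X$ conditioned on $x_S=\xi$. Call $X$ *spread* if $\alpha_\xi\le64^{|S|}\alpha$ whenever $1\le|S|\le\tau$. Define the same notions for $Y$.

*Case 1: one of the sets, say $X$, is not spread.* Take $S$ of size $i$ and $\xi$ that violate the condition. Let $X_0=\{x\in X:x_S=\xi\}$, which has density $\alpha_0=|\Sigma|^{-i}\alpha_\xi$.

For each $\zeta\in\{0,1\}^S$, the function $2^{-i}\psi(\zeta,\cdot)$ is $(\tau-i)$-positive. Condition on $y_S$, apply the induction hypothesis to the remaining coordinates, and average using the concavity of the square root. This gives

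$$\Phi(X_0,Y)\ge-|\Sigma|^{-i}\,4^i\,2^{-\tau}\sqrt{\alpha_\xi\gamma}
=-2^{-\tau}\sqrt\gamma\,\frac{4^i\alpha_0}{\sqrt{\alpha_\xi}}
\ge-2^{-\tau}\sqrt\gamma\,\frac{\alpha_0}{2\sqrt\alpha}.$$

By induction also $\Phi(X\setminus X_0,Y)\ge-2^{-\tau}\sqrt{(\alpha-\alpha_0)\gamma}$. Adding the two bounds finishes this case, since $\sqrt{\alpha-\alpha_0}+\alpha_0/(2\sqrt\alpha)\le\sqrt\alpha$.

*Case 2: both sets are spread.* Let $f_{x'}$ be the function $x''\mapsto1_X(x',x'')$, and let $\alpha(x')$ be its mean. Put $X_S(x'_S)=\mathbb E[\hat f_{x'}(S)\mid x'_S]$, and define $Y_S$ likewise. Then $\Phi=\sum_S\hat\psi(S)c_S$, where

$$c_S=\mathbb E\big[X_S(x'_S)Y_S(y'_S)(-1)^{\langle x'_S,y'_S\rangle}\big],\qquad |c_S|\le2^{-s|S|/2}\|X_S\|_2\|Y_S\|_2 .$$

The bound on $c_S$ follows from the orthogonality of the Hadamard matrix. Parseval's identity gives $\sum_S\|X_S\|_2^2\le\alpha$. Hence the terms with $|S|>\tau$ contribute at least $-2^{-\tau-1}\sqrt{\alpha\gamma}$.

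Now let $|S|=j$ with $1\le j\le\tau$. By Cauchy–Schwarz and spreadness, with $0/0$ read as $0$,

$$\|X_S\|_2^2\le64^j\alpha\,\mathbb E_{x'}\big[\hat f_{x'}(S)^2/\alpha(x')\big].$$

Take $\eta=1/(2t+2)$. Hypercontractivity and concavity give

$$\sum_{|S|=j}\|X_S\|_2^2\le(64/\eta)^j\,\alpha\,\mathbb E[\alpha(x')^{1-2\eta}]\le(64/\eta)^j\alpha^{2-2\eta}.$$

The same holds for $Y$. Writing $q=\alpha\gamma=c_\emptyset$, we obtain $\sum_{|S|=j}|c_S|\le3^{-j}q^{1-\eta}$.

Testing $\psi$ against one plus or minus a character shows that $|\hat\psi(S)|\le\hat\psi(\emptyset)\le1$ for $|S|\le\tau$. So the terms with $|S|\le\tau$ contribute at least $\hat\psi(\emptyset)(q-\frac12q^{1-\eta})$. If $q^\eta\ge\frac12$, this is nonnegative. Otherwise $q^{1-\eta}=\sqrt q\,(q^\eta)^t\le2^{-t}\sqrt q$, and the contribution is at least $-2^{-\tau-1}\sqrt q$. □

## 3. Structural Properties of a Random Instance

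In Sections 3–5, $r\ge3$ is fixed and all constants may depend on it. The construction has two integer parameters, $L\ge c_0$ and $\ell\ge c_0L$, where $c_0$ is a large integer constant. Put

$$\beta=2^{-L},\qquad h=4/\beta^2,\qquad B=rh^2,\qquad D=r2^{r+5}L,\qquad d=D(\lceil\log r\rceil+2),$$

$$\lambda=\ell+4,\qquad g=24\lambda,\qquad n=(150B)^{3g},\qquad t=\lfloor1.002^\ell\rfloor .$$

If $c_0$ is large enough, then

$$D\le B,\quad d\le t,\quad 8\lambda t\le1.003^\ell\le\frac{\sqrt n}2,\quad \frac Dt+\frac1{\sqrt n}\le\beta,\quad 200r\ell^2t^2\,0.98^\ell\le\frac12. \tag{1}$$

**3.1. Blocks.** A *block* has $r$ layers of $h$ points each, indexed by $\mathbb Z_r$. It has an *arc* $(j,a,a')$ from every point $a$ of layer $j$ to every point $a'$ of layer $j+1$, so there are $B$ arcs. Its clauses are the arc sets of its $h^r$ directed $r$-cycles.

A *state* of the block is a pair $(\theta,o)\in\mathbb Z_r\times\{0,1\}^h$. In this state each point $a$ of layer $\theta$ *marks* all its outgoing arcs if $o_a=1$, and all its incoming arcs if $o_a=0$.

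**PROPOSITION 3.1.** *Every state marks exactly one arc of each clause. A uniformly random state marks a given arc with probability $1/r$, and marks two given distinct arcs with probability at most $3/(4r)$.*

**PROOF.** A clause passes through one point of layer $\theta$, which marks one of its two arcs there.

The arc $(j,a,a')$ is marked when $\theta=j$ and $o_a=1$, or when $\theta=j+1$ and $o_{a'}=0$. This has probability $1/r$.

Two arcs with the same $j$ differ in an endpoint, so both are marked with probability at most $(\frac12+\frac14)/r$. For arcs with different $j$, at most one value of $\theta$ can mark both, because $r\ge3$. The probability is then at most $1/(2r)$. □

**3.2. Gluing the Blocks.** Take a set $V$ of $n$ variables. In each of $D$ independent rounds, create $n/B$ new blocks and identify their arcs with $V$ by a uniformly random bijection. The clauses of all the blocks form an instance $H$ of $ILP(r,1)$.

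Let $G_0$ be the bipartite graph that joins each variable to its $D$ blocks. It has at most $2n$ nodes.

**PROPOSITION 3.2.** *The bijections can be chosen so that:*

1. *every cover of $H$ has more than $(1-\beta)n$ variables;*
2. *every subgraph of $G_0$ with $\nu\le\sqrt n$ nodes has at most $(1+1/g)\nu$ edges;*
3. *$G_0$ has at most $\sqrt n$ cycles of length at most $g$.*

**PROOF.** We show that each property fails with probability at most $\frac19$.

*Property 1.* Choose each arc of a block independently with probability $q=\beta/2$, and note that $hq^2=1$. In Janson's inequality for the clauses, $\mu=(hq)^r$. Any $i$ arcs of a clause, where $1\le i<r$, touch at least $i+1$ points. Therefore

$$\frac{\bar\Delta}{\mu^2}\le\sum_{i=1}^{r-1}\binom ri h^{-i-1}q^{-i}+(hq)^{-r}\le\frac{2^r}{h^2q}.$$

So the probability that the chosen arcs contain no clause in any of the $n/B$ blocks of a round is at most $\exp(-\beta n/(r2^{r+2}))$.

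With probability at least $\frac12$, at most $\beta n$ arcs are chosen in the round. By monotonicity, a uniformly random set of $\beta n$ arcs contains no clause with probability at most

$$2\exp(-\beta n/(r2^{r+2}))\le\exp(-\beta n/(r2^{r+3})).$$

Over all $D$ rounds, a fixed set of $\beta n$ variables thus contains no clause with probability at most $\mathrm e^{-4L\beta n}$. There are at most $(\mathrm e/\beta)^{\beta n}\le\mathrm e^{2L\beta n}$ such sets, so a union bound suffices.

*Property 2.* Any $j\le n/2$ prescribed edges all appear in $G_0$ with probability at most $(2B/n)^j$. Let $j=\lfloor(1+1/g)\nu\rfloor+1$. The expected number of subgraphs with $\nu$ nodes and $j$ edges is at most

$$\Big(\frac{2\mathrm en}\nu\Big)^\nu\Big(\frac{\mathrm e\nu}2\Big)^j\Big(\frac{2B}n\Big)^j
=(2\mathrm e^2B)^\nu\Big(\frac{\mathrm eB\nu}n\Big)^{j-\nu}
\le\big(15B\,n^{-1/(3g)}\big)^\nu=10^{-\nu}.$$

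Now sum over $\nu\ge1$.

*Property 3.* The expected number of short cycles is at most $\sum_{j\le g}(4B)^j\le\sqrt n/9$. Apply Markov's inequality. □

Fix such a choice. Delete one variable node from each short cycle of $G_0$, and call the resulting graph $G$. Its girth exceeds $g$. The instance $H$ itself is not changed.

**3.3. Closures.** As in [ABLT] and [CMM], sparsity lets us dismantle small subgraphs along long paths. An *ear* of a subgraph $C\subseteq G$ is a path

$$v_0u_1v_1\cdots u_\lambda v_\lambda$$

in $C$, with variables $v_i$ and blocks $u_i$, whose interior nodes all have degree 2 in $C$.

Let $S$ be a set of at most $t$ nodes. An *$S$-move* deletes either a node outside $S$ of degree at most 1, or the interior of an ear when that interior avoids $S$. A subgraph is *$S$-reduced* if it contains $S$, has at most $\sqrt n$ nodes, and admits no $S$-move.

**PROPOSITION 3.3.** *There is an $S$-reduced subgraph $\overline S$ that contains all the others. It has at most $8\lambda|S|$ nodes. If $S\subseteq S'$ and $|S'|\le t$, then $\overline S$ is obtained from $\overline{S'}$ by $S$-moves.*

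**PROOF.** Let $C$ be $S$-reduced with $\nu$ nodes, and let $X$ consist of $S$ and the nodes of degree at least 3. All other nodes have degree 2. Sparsity gives $\sum_{x\in X}(\deg x-2)\le2\nu/g$. Since $\deg x\le3(\deg x-2)$ on $X\setminus S$, it follows that

$$\sum_{x\in X}\deg x\le6|S|+6\nu/g,\qquad |X|\le3|S|+2\nu/g .$$

The nodes outside $X$ form paths of at most $2\lambda-1$ nodes each, because a longer path or a cycle would allow an ear to be removed. There are at most $3|S|+3\nu/g$ such paths. Hence

$$\nu\le2\lambda(3|S|+3\nu/g)=6\lambda|S|+\nu/4,$$

and so $\nu\le8\lambda|S|$.

Next, an $S$-move in a supergraph of $C$ deletes no node of $C$. This is clear for a node of degree at most 1. If an interior node of the deleted ear lay in $C$, then both its edges would lie in $C$. Continuing in both directions, the whole ear would lie in $C$ and would give an $S$-move there.

The union of two $S$-reduced subgraphs has at most $16\lambda t\le\sqrt n$ nodes, so by the last paragraph it is $S$-reduced. The edgeless graph on $S$ is also $S$-reduced. This proves that $\overline S$ exists.

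Finally, adding the missing nodes of $S'$ to $\overline S$ as isolated nodes gives an $S'$-reduced graph, so $\overline S\subseteq\overline{S'}$. Apply $S$-moves to $\overline{S'}$ for as long as possible. The result is $S$-reduced and contains $\overline S$, so it equals $\overline S$. □

## 4. A Theorem Concerning Local Distributions

Whatever the states of the blocks, the variables marked by at least one block form a cover of $H$. By Proposition 3.2, almost all variables are marked. The next theorem shows that this cannot be detected from $t$ blocks at a time.

**THEOREM 4.1.** *There are probability distributions $\mu_S$ on the states of the sets $S$ of at most $t$ blocks, such that:*

1. *if $S\subseteq S'$, then $\mu_S$ is a marginal of $\mu_{S'}$;*
2. *each variable of $G$ is marked by at least one of its $D$ blocks with probability at most $1/r+D/t$.*

We start from a density that makes neighboring nodes almost always agree. It is consistent on forests. It is not consistent in general, because a long path transmits a small correlation between its ends. Cutting edges at random, as in [CMM], removes this correlation, but at an error rate of at least the reciprocal of the path length. We need an exponentially smaller error. We therefore cancel the correlation with signed terms, and then show that they are too small to make the density negative.

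**4.1. The Densities.** Let $p=1/r$. Give each variable $v$ a state $z_v\in\{0,1\}$. The symbol $\mathbb E$ and the word "integrate" refer to the product measure in which $\mathbb P(z_v=1)=p$ and the block states are uniform.

For an edge $e=vu$, let $z_e$ indicate that the block $u$ marks $v$. Define

$$\chi_v=\frac{z_v-p}{\sqrt{p(1-p)}},\qquad \chi_e=\frac{z_e-p}{\sqrt{p(1-p)}},\qquad K_e=1+\Big(1-\frac1t\Big)\chi_v\chi_e .$$

Then $K_e\ge1/t$, with equality when $z_v\ne z_e$. Integrating $K_e$ over either endpoint gives 1.

A *step* is a two-edge path $s=vuv'$ between variables. Put $\rho_s=(1-1/t)^2\,\mathbb E[\chi_{vu}\chi_{v'u}]$. By Proposition 3.1,

$$-\tfrac12\le\rho_s\le\tfrac34. \tag{2}$$

For a path $P$ made of steps, let $\rho_P$ be the product of the numbers $\rho_s$ along it. If $P$ has ends $v$ and $v'$, then integration over its interior gives

$$\mathbb E\Big[\prod_{e\in P}K_e\ \Big|\ z_v,z_{v'}\Big]=1+\rho_P\chi_v\chi_{v'}. \tag{3}$$

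**Windows and wires.** Let $C\subseteq G$. A *window* is a path of $\ell$ steps in $C$, and a *turn* is a pair of distinct edges with a common node. Paths and turns are unoriented. A family $\mathcal A$ of windows is *admissible* if, for each edge $e$ and each endpoint of $e$, at most one turn at that endpoint containing $e$ occurs in the windows of $\mathcal A$.

Following the turns of an admissible family partitions the edges that it covers into trails, which we call *wires*. A wire consists of at least $\ell$ whole steps. It is *closed* if its turns link its edges cyclically, and *open* otherwise. A position between two consecutive steps of a wire is a *junction*. The two ends of an open wire are not junctions.

**Pins and spans.** Let $\sigma$ choose, independently and uniformly for each step of $G$, one of its two ends as its *head*. A junction is a *pin* if it is the head of at least one of its two steps. Of two consecutive junctions, at least one is a pin. The part of a wire between two successive pins is a *span*, and it has one or two steps.

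Let $T_\sigma(\mathcal A)$ be the product of the following factors:

- (a) for each edge $e=vu$ of $C$, the factor $\chi_v$ if $e$ is the first or last edge of an open wire, and the factor $K_e$ otherwise;
- (b) for each step $s$ of a wire, the factor $\rho_s$;
- (c) for each pin, located at a variable $v$, the factor $(1-z_v)/(1-p)$;
- (d) for each span $P$, the factor $\big(1+\rho_P\,p/(1-p)\big)^{-1}$.

Factor (c) forces $z_v=0$. Factor (d) is the reciprocal of (3) when both ends are $0$. The density we use is

$$\phi_C=\mathbb E_\sigma\sum_{\mathcal A\text{ admissible}}(-1)^{|\mathcal A|}\,T_\sigma(\mathcal A).$$

The empty family contributes the uncorrected density $\prod_{e\in C}K_e$.

**4.2. Consistency.**

**LEMMA 4.2.** *Let $C'$ be obtained from $C$ by deleting a node of degree at most 1, or the interior of an ear. Then integrating $\phi_C$ over the deleted nodes gives $\phi_{C'}$.*

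**PROOF.** Fix $\sigma$. An isolated node occurs in no factor.

Consider a node of degree 1, with edge $e$. If $\mathcal A$ covers $e$, then the node is a variable $v$ at the end of an open wire. Its state occurs only in the factor $\chi_v$, so the term integrates to $0$. The other families are exactly the admissible families of $C'$, and for them $K_e$ integrates to 1.

Now consider an ear $v_0u_1\cdots v_\lambda$. Let $W$ be its subpath from $v_2$ to $v_{\lambda-2}$, which is a window. All turns of $W$ are at nodes of degree 2. Hence adding or removing $W$ is a sign-reversing involution on the admissible families.

For a family $\mathcal A$, define its *left anchor* by the first rule that applies:

- it is $v_0$, if the first step of the ear is not covered;
- it is the first of $v_1,v_2$ that carries no junction, if there is one;
- it is the first of $v_1,v_2$ that carries a pin.

The anchor is *free* in the first two cases and *pinned* in the third. Define the right anchor symmetrically, and let $P$ be the part of the ear between the anchors.

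Call a factor *inner* if it belongs to an edge, step, or span contained in $P$, or to a pin in the interior of $P$. Call all other factors *outer*. No span lies partly in $P$, and the outer factors do not involve the states of interior nodes of $P$. The involution can change only which steps of $W$ are covered and which of $v_3,\dots,v_{\lambda-3}$ carry junctions. It therefore preserves the anchors, their types, and the outer factors.

We integrate the inner factors over the interior of $P$. We may assume that a pinned anchor has state $0$, since otherwise an outer factor vanishes. Cut $P$ at the interior variables that carry no junction. The pieces are of two kinds.

1. *An uncovered step $s$, with ends $v,v'$.* By (3), its interior integrates to $1+\rho_s\chi_v\chi_{v'}$.
2. *A part $P'$ of a wire.* Each end of $P'$ is a pinned anchor or an end of the wire. The factors $K_e$ between an end edge and the nearest pin integrate to 1, one node at a time. Each span cancels its factor (d), by (3), and each inner pin then integrates to 1. What remains is $\rho_{P'}$, times $\chi_v$ for each end $v$ of $P'$ that is an end of the wire.

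Next integrate over the cut points, using $\mathbb E\chi_v=0$ and $\mathbb E\chi_v^2=1$. The result is

$$\rho_P\prod_{v\text{ a free anchor}}\chi_v\ +\ \mathbf 1[\text{no step of }P\text{ is covered}]. \tag{4}$$

The first summand is preserved by the involution, so its contributions to $\phi_C$ cancel in pairs.

When the second summand is present, both anchors are free. If one of them is an interior node $v$ of the ear, then a wire ends at $v$, and the only outer factor involving $z_v$ is $\chi_v$. That contribution integrates to $0$. Only the families that cover no edge of the ear remain. These are the admissible families of $C'$, and their outer factors form their terms in $\phi_{C'}$. □

**4.3. Positivity.**

**LEMMA 4.3.** *If $C$ has at most $1.003^\ell$ nodes, then $\phi_C>0$ everywhere.*

**PROOF.** Fix all states. We can write

$$T_\sigma(\mathcal A)=\prod_{e\in C}K_e\cdot\prod_{P\text{ a wire}}R_P,$$

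where $R_P$ is determined by the wire $P$ and the heads of its steps. We bound the size of $R_P$, the signed number of ways to produce $P$, and the number of possible wires.

*The size of $R_P$.* An end edge contributes $|\chi_v|/K_e\le t\sqrt{r-1}$. A wire has at most one more pin than it has spans. Also $1-p+p\rho\ge(2+\rho)/3$ for $\rho\le1$, because $p\le\frac13$. Assigning one pin to each span, we get

$$|R_P|\le rt^2\prod_{P'\text{ a span of }P}\frac{|\rho_{P'}|}{1-p+p\rho_{P'}}\le rt^2\prod_{P'\text{ a span of }P}\frac{3|\rho_{P'}|}{2+\rho_{P'}}.$$

By (2), a one-step span contributes at most 1 to the last product. A two-step span has $-\frac38\le\rho_{P'}\le\frac9{16}$, and contributes at most $0.7$.

Suppose $P$ has $j$ steps. Consider the junctions that follow an even-numbered step among the first $j-2$. There are at least $(j-3)/2$ of them. Independently, each fails to be a pin with probability $\frac14$, and it is then the middle of a two-step span. Thus

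$$\mathbb E_\sigma|R_P|\le rt^2\,0.925^{(j-3)/2}\le2rt^2\,0.97^j. \tag{5}$$

*The signed count.* An admissible family with a prescribed set of edge-disjoint wires is obtained by choosing, for each wire separately, a set of its $\ell$-step segments that covers all its turns. These segments are paths, by the girth bound. Let $\omega(P)$ be the sum of $(-1)^{\text{number of segments}}$ over the choices for $P$.

Successive starting positions of the chosen segments must differ by less than $\ell$. For an open wire the first and last segments must also be chosen, so $|\omega(P)|\le1$ by Lemma 2.1. For a closed wire, number the positions $0,\dots,j-1$. There are at most $\ell^2$ choices of the smallest and largest starting positions, and Lemma 2.1 applies to each. In both cases $|\omega(P)|\le\ell^2$.

*The number of wires.* Since the girth exceeds $4\ell$, a trail of at most $\ell$ steps is determined by its ends. So the number of open or closed wires with $j\ge\ell$ steps is at most

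$$2\,(1.003^\ell)^{\lceil j/\ell\rceil+1}\le2\cdot1.003^{3j}.$$

Combining these bounds with (1), and using $0.97\cdot1.003^3<0.98$, we obtain

$$\sum_P|\omega(P)|\,\mathbb E_\sigma|R_P|\le4r\ell^2t^2\sum_{j\ge\ell}0.98^j\le\frac12 .$$

Edge-disjoint wires have independent heads. Therefore, with $\mathcal P$ ranging over the sets of pairwise edge-disjoint wires,

$$\frac{\phi_C}{\prod_eK_e}=\sum_{\mathcal P}\ \prod_{P\in\mathcal P}\omega(P)\,\mathbb E_\sigma R_P\ \ge\ 1-(\mathrm e^{1/2}-1)>0.\qquad\square$$

**PROOF OF THEOREM 4.1.** For any set $S$ of at most $t$ nodes of $G$, variables included, let $\mu_S$ be the marginal on $S$ of the measure with density $\phi_{\overline S}$. It is nonnegative by Proposition 3.3, (1), and Lemma 4.3. By Proposition 3.3 and Lemma 4.2, these measures are consistent. Since $\overline\emptyset$ is the empty graph, whose density is 1, they all have total mass 1.

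Let $e=vu$ be an edge and $S=\{v,u\}$. Then $\overline S$ contains $e$ and has at most $16\lambda<g$ nodes. It is thus a forest whose nodes of degree at most 1 lie in $S$, so it is the edge $e$ alone. Its density is $K_e$, which gives $\mathbb P(z_v=1)=p$ and $\mathbb P(z_e\ne z_v)\le1/t$. Property 2 follows from a union bound under the distribution for $v$ and its $D$ blocks. □

## 5. The Lower Bound

**5.1. The Main Result.**

**THEOREM 5.1.** *Let $r=k-b+1\ge3$. There is a constant $c=c(r)>0$ with the following property. Whenever $2^{-c\sqrt{\log m}}\le\varepsilon\le\frac12$, there is an instance of $ILP(k,b)$ with at most $m$ inequalities such that every linear relaxation of it with gap at most $r-\varepsilon$ has size at least*

$$2^{\,m^{c/\log(1/\varepsilon)}}.$$

*This holds even if the gap is required only for 0–1 costs.*

A relaxation designed for $H$ could simply include a lower bound on the size of its covers. We therefore place many overlapping copies of $H$ in one instance, and let the cost vector select a copy. As in [BFPS], the new variables are local views of an assignment.

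**5.2. The Instance.** Encode the state $(\theta,o)$ of each block by $\lceil\log r\rceil+h$ bits, reading the first group as an integer modulo $r$. Let $I$ index the bits of all the blocks. Every $z\in\{0,1\}^I$ then specifies a state for each block.

Let $f_v(z)\in\{0,1\}$ indicate that some block marks $v$. For every $z$, the vector $(f_v(z))_{v\in V}$ is feasible for $H$. Whether a block marks an arc depends only on $\theta$ and at most two bits of $o$. Hence $f_v$ depends on a set $I_v$ of at most $d$ bits.

Let $\Sigma$ be the alphabet of Section 2.2. The instance $H^*$ has a variable $(v,\xi)$ for each $v\in V$ and $\xi\in\Sigma^{I_v}$. For each clause $Z$ of $H$ and each $x\in\Sigma^I$, it has the clause

$$\{(v,x_{I_v}):v\in Z\}.$$

The number of distinct clauses is at most

$$Dnh^r|\Sigma|^{rd}\le2^{c_1\ell L} \tag{6}$$

for a constant $c_1$. Indeed, $\log n=O(\ell L)$, $d=O(L)$, and $\log|\Sigma|=O(\ell)$.

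For $x\in\Sigma^I$, let the cost vector $w^x$ be 1 on the variables $(v,x_{I_v})$ and 0 elsewhere. These variables carry a copy of $H$, so

$$\mathrm{opt}(w^x)>(1-\beta)n. \tag{7}$$

For $y\in\Sigma^I$, let the 0–1 vector $X^y$ give $(v,\xi)$ the value $f_v(\xi*y_{I_v})$. On the copy selected by $x$ it equals $(f_v(x*y))_{v\in V}$. Hence $X^y$ is feasible, and

$$w^x\cdot X^y=\sum_{v\in V}f_v(x*y). \tag{8}$$

When $b>1$ we pad as in [PSW, Proposition 3.2]. The same $b-1$ new variables are added to every inequality, and each right-hand side becomes $b$. We give the new variables cost 0 and set them to 1 in every $X^y$. The result is an instance of $ILP(k,b)$, and (6)–(8) still hold.

**5.3. The Size of a Relaxation.**

**PROPOSITION 5.2.** *Let $3r^2\beta\le\varepsilon\le\frac12$. Every linear relaxation of $H^*$ that has gap at most $r-\varepsilon$ on the costs $w^x$ has size $M\ge2^{t-L}-1$.*

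**PROOF.** By (7), throughout $Q$ we have

$$F_{w^x}\ge\frac{(1-\beta)n}{r-\varepsilon}\ge\Big(\frac1r+\frac\varepsilon{r^2}-\beta\Big)n\ge\Big(\frac1r+2\beta\Big)n .$$

Put $f=\sum_vf_v-(1/r+2\beta)n$. We use the factorization argument of Yannakakis [Y]. By Farkas' lemma, $F_{w^x}-(1/r+2\beta)n$ is a nonnegative combination of the constant 1 and the slacks of the $M$ inequalities. Evaluating it at the point of $Q$ that represents $X^y$, and using (8), gives

$$f(x*y)=\sum_{i=0}^Ma_i(x)\,a'_i(y),\qquad a_i,a'_i\ge0 . \tag{9}$$

Each summand is at most $n$ everywhere, so $\max a_i\cdot\max a'_i\le n$. Decomposing $a_i$ and $a'_i$ into level sets expresses the summand as $n$ times a convex combination of indicators of rectangles $X\times Y$, possibly empty.

Theorem 4.1 gives consistent distributions on all sets of at most $t$ bits, when each $\theta$ is encoded by its least nonnegative representative. Define $\psi$ by letting $\hat\psi(S)$ be the local expectation of $(-1)^{\sum_{i\in S}z_i}$ for $|S|\le t$, and $0$ otherwise. By consistency, $\mathbb E[\psi f']$ is the local expectation of $f'$ whenever $f'$ depends on at most $t$ bits. Here $\mathbb E$ is uniform on $\{0,1\}^I$. In particular, $\psi$ is $t$-positive.

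Each $f_v$ depends on at most $d\le t$ bits, and at most $\sqrt n$ variables were deleted in forming $G$. By Theorem 4.1 and (1),

$$\mathbb E[\psi f]\le\Big(\frac1r+\frac Dt\Big)n+\sqrt n-\Big(\frac1r+2\beta\Big)n\le-\beta n .$$

On the other hand, $x*y$ is uniform when $x$ and $y$ are independent and uniform. So (9) and Lemma 2.2 give $\mathbb E[\psi f]\ge-(M+1)\,n\,2^{-t}$. Hence $M+1\ge\beta2^t$. □

**PROOF OF THEOREM 5.1.** Choose

$$L=\max\{c_0,\lceil\log(3r^2/\varepsilon)\rceil\},\qquad \ell=\Big\lfloor\frac{\log m}{c_1L}\Big\rfloor .$$

Then $L\le c_2\log(1/\varepsilon)\le c_2c\sqrt{\log m}$ for a constant $c_2$. If $c$ is small enough, it follows that

$$\ell\ge c_0L\qquad\text{and}\qquad \ell\ge\frac{\log m}{2c_1c_2\log(1/\varepsilon)} .$$

By (6), $H^*$ has at most $m$ inequalities. For large $c_0$, Proposition 5.2 gives $M\ge2^{t-L}-1\ge2^{1.001^\ell}$. Finally, $1.001^\ell\ge m^{c/\log(1/\varepsilon)}$ if $c$ is small enough. □

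## 6. The Matching Algorithm

**6.1. The Relaxation.**

**THEOREM 6.1.** *Let $r\ge2$, $n\ge2$, and $J=\lceil\sqrt{\log_rn}\,\rceil$. Every instance of $ILP(k,b)$ with $n$ variables and $m$ inequalities has a linear relaxation of size $O(n(m+n))$ with gap at most $r-\frac13r^{-J}$. A cover achieving this ratio can be found in deterministic polynomial time.*

We use one round of lift-and-project [BCC], [LS]. The program minimizes $w\cdot x$ over vectors $x,y^1,\dots,y^n\in\mathbb R^n$, subject to the following constraints for each variable $v$:

$$\begin{gathered}
y^v_v=x_v,\qquad 0\le y^v\le x_v\mathbf 1,\qquad Ay^v\ge x_v\mathbf b,\\
0\le x-y^v\le(1-x_v)\mathbf 1,\qquad A(x-y^v)\ge(1-x_v)\mathbf b .
\end{gathered}\tag{10}$$

A feasible 0–1 vector $x$ extends to a solution by $y^v=x_vx$. In any solution, $x$ is a fractional solution of the original system. If $0<x_v<1$, then so are $y^v/x_v$ and $(x-y^v)/(1-x_v)$. Every fractional solution has sum at least 1 on every clause.

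The rounding grows balls, as in [BE] and [MS]. In place of graph distance it uses the effect that conditioning on one variable has on another. The power of low levels of lift-and-project on exact one-in-three constraints was observed in [AD].

**6.2. Satisfying the Constraints.** Take an optimal solution of (10), and let $\delta=\frac12r^{-J-1}$. Define

$$V_1=\Big\{j:x_j\ge\frac{1+\delta}r\Big\},\qquad V_0=\Big\{j:\frac{1-(r-1)\delta}r\le x_j<\frac{1+\delta}r\Big\}.$$

Call a clause *critical* if it misses $V_1$. A critical clause has exactly $r$ variables, all in $V_0$, and its $x$-sum is less than $1+\delta$. For $v\in V_0$ put

$$\xi^v=\frac{y^v}{x_v}-\frac{x-y^v}{1-x_v},$$

and note that $\xi^v_v=1$.

**LEMMA 6.2.** *Let $v\in V_0$ and $0\le i<J$. If a critical clause contains a variable $j$ with $|\xi^v_j|\ge r^{-i}$, then it contains a variable $j'$ such that $\xi^v_{j'}$ has the opposite sign and $|\xi^v_{j'}|\ge r^{-i-1}$.*

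**PROOF.** Let the two conditioned solutions have sums $1+a_1$ and $1+a_0$ on the clause. Then $a_0,a_1\ge0$ and $x_va_1+(1-x_v)a_0\le\delta$. Both $x_v$ and $1-x_v$ are at least $1/(2r)$. So the sum of $\xi^v$ on the clause has absolute value

$$|a_1-a_0|\le2r\delta=r^{-J}\le r^{-i-1}.$$

If $\xi^v_j\ge r^{-i}$, the other $r-1$ entries sum to at most $-(r-1)r^{-i-1}$, and one of them is at most $-r^{-i-1}$. The negative case is symmetric. □

**6.3. The Algorithm.** The algorithm is given in Figure 1.

> 1. Solve (10). Select all of $V_1$, and set $U\leftarrow V_0$.
> 2. While $U\ne\emptyset$:
>    - Take $v\in U$ of largest cost, and let $U_i=\{j\in U:|\xi^v_j|\ge r^{-i}\}$ for $0\le i\le J$.
>    - Find $i<J$ with $w(U_{i+1})\le r^Jw(U_i)$.
>    - Split $U_i$ by the sign of $\xi^v$, and let $N$ be the part of larger cost.
>    - Select $U_{i+1}\setminus N$, and set $U\leftarrow U\setminus U_{i+1}$.

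**Fig. 1.** Rounding the lifted program.

**PROOF OF THEOREM 6.1.** A suitable $i$ always exists. Otherwise $w(U_J)>r^{J^2}w_v\ge nw_v$, contrary to the choice of $v$. Each iteration removes $v$ from $U$, so there are at most $n$ iterations.

The noncritical clauses meet $V_1$. For a critical clause, consider the first iteration that removes one of its variables. At that time the whole clause lies in $U$. If the removed variable is outside $N$, it is selected. If it is in $N$, then Lemma 6.2 gives a variable of the clause in $U_{i+1}\setminus N$, which is selected. The output is therefore a cover.

In every iteration $w(N)\ge\frac12r^{-J}w(U_{i+1})=r\delta\,w(U_{i+1})$. So the output costs at most

$$w(V_1)+(1-r\delta)w(V_0)\le\frac r{1+\delta}\sum_{j\in V_1}w_jx_j+\frac{r(1-r\delta)}{1-(r-1)\delta}\sum_{j\in V_0}w_jx_j\le\frac r{1+\delta}\,w\cdot x .$$

Finally, $r/(1+\delta)\le r-\frac13r^{-J}$. □

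**COROLLARY 6.3.** *Fix $k$ and $b$ with $r\ge3$. Let $R(m,M)$ be the infimum of the numbers $R$ such that every instance of $ILP(k,b)$ with at most $m$ inequalities has a linear relaxation of size at most $M$ and gap at most $R$. For large $m$, uniformly over $m^3\le M<2^{2^{\sqrt{\log m}}}$,*

$$R(m,M)=r-2^{-\Theta(\sqrt{\log m})}.$$

**PROOF.** For the upper bound, use Theorem 6.1 and $n\le km$. For the lower bound, use Theorem 5.1 with $\varepsilon=2^{-c\sqrt{\log m}}$, for which $m^{c/\log(1/\varepsilon)}=2^{\sqrt{\log m}}$. □

**6.4. Final Remarks.**

1. Varying costs are needed only to defeat programs tailored to the instance. On the unit-cost instance $H$, Theorem 4.1 gives consistent distributions on any $\lfloor t/D\rfloor$ variables. They are supported on restrictions of covers, and their total cost is at most $(1/r+\beta)n$. So, in the range of Theorem 5.1, a gap of $r-\varepsilon$ for unit costs survives $m^{\Omega(1/\log(1/\varepsilon))}$ levels of the Sherali–Adams hierarchy.

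2. The assumption $r\ge3$ cannot be dropped, in view of [BE]. In our proof the difference appears in (2). Two variables of an exactly covered clause have correlation $-1/(r-1)$, and this decays along paths only when $r\ge3$.

3. We have not determined the constant in the exponent of Corollary 6.3, and our lower bound is for fixed $r$. We also do not know whether the size bound of Theorem 5.1 can be raised to $2^{m^{\Omega(1)}}$ throughout its range of $\varepsilon$.
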